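\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks,urlcolor=blue,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\tg}{\tilde\gamma}
\newcommand{\te}{\tilde\eta}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\rms}[1]{\lVert#1\rVert_{\mathrm{rms}}}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A Short Convergence Proof for Asynchronous Federated Learning with Non-Convex Objectives and Heterogeneous Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In federated learning, gradients are computed at local and possibly outdated copies of a shared model. Most of the work in a convergence proof goes into controlling the resulting error. We give a short proof of the non-convex convergence bound stated by Forootani and Iervolino, with smaller constants. All quantities are measured in one root-mean-square norm, taken over the randomness and the rounds together. In this norm the triangle inequality controls client drift and staleness at once, and the theorem follows from two scalar inequalities. The proof covers sequential and parallel clients, with full or partial participation. Without staleness it applies to the whole stated range of learning rates. With staleness the same bound holds when the server aggregates increments and the learning rate is small relative to the delay. Examples show that neither condition can be dropped.
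\end{abstract}

\smallskip
{\small\bfseries\textit{Impact Statement}---A convergence guarantee is easier to trust and to adapt when its proof can be checked in full. The proof given here takes about a page and serves several training protocols at once.\par}
\smallskip

\begin{IEEEkeywords}
Asynchronous federated learning, client drift, non-convex optimization, sampling without replacement.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{I}{n} Federated Learning (FL), clients train a common model by taking gradient steps on their own data and reporting the results \cite{mcmahan}. Because their data differ, the local models drift away from the common one. In Asynchronous Federated Learning (AFL), a client may in addition start from a model that is several rounds old.

Forootani and Iervolino \cite{FI} study AFL with $C$ clients, $I$ local steps, $\cJ$ rounds and $L$-smooth non-convex objectives. Their main result \cite[Theorem~1]{FI} bounds the expected squared gradient of the global loss $\cL$, averaged over the rounds, by
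\begin{multline}\label{eq:target}
\frac{6(\cL(\theta^{(0)})-\cL^\ast)}{\te\cJ}+\frac{12L\tg\sigma^2}{CI}\\
+\frac{45L^2\tg^2\sigma^2}{4CI}+\frac{45L^2\tg^2\nu^2}{4C}
\end{multline}
when $\tg\le 1/(6L(1+\beta^2/C))$. Here $\tg$ and $\te$ are effective learning rates, $\sigma$ measures gradient noise, and $\beta,\nu$ measure heterogeneity. Our purpose is to prove this bound as directly as possible.

\subsection{Literature Review}
The closest earlier result is that of Li and Lyu \cite{LL23,LL25} on sequential FL, where each client starts from the output of the previous one. They prove \eqref{eq:target} with the constants $10$, $20$, $75/4$ in place of $6$, $12$, $45/4$. Their proof combines a descent estimate with a drift estimate, as do earlier proofs for federated averaging \cite{scaffold} and random reshuffling \cite{MKR}. See \cite{survey} for a recent survey of reshuffling.

The argument of \cite{FI} has the same structure, and its drift lemma also concerns the sequential recursion without staleness. It splits the global update into four terms, splits every local displacement into four terms, and sums the squared displacements over the round. This calls for a separate lemma on nested sums of permuted vectors and for two power sums. Its last step, in the appendix of \cite{FI}, bounds $-1/6$ plus a positive number by $-1/6$, so the constants in \eqref{eq:target} do not follow from that calculation.

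We keep the descent-and-drift outline and draw on several known ideas. Lu, Guo and De~Sa \cite{grab} bound the largest displacement in an epoch in terms of itself by the triangle inequality; see also \cite{LLL}. That argument is pathwise, so for random orders it needs a maximal or concentration inequality. Koloskova et al.\ \cite{KDSJ} measure an ordering by the second moments of partial sums of gradients at a fixed point. Treating an asynchronous gradient as a gradient at a perturbed point is the approach of Mania et al.\ \cite{mania}. Aggregation of stale increments is used in FedBuff \cite{fedbuff,TU}, and learning rates inversely proportional to the delay are familiar from delayed stochastic gradient descent (SGD) \cite{SK}.

\subsection{Contributions}
\begin{itemize}
\item We prove \eqref{eq:target} with the constants $4$, $5$, $8$ (Theorem~\ref{thm:main}). The simplification is to average over the randomness and the rounds \emph{before} taking the maximum over local steps. The four-term splittings, the nested-sum lemma and the power sums disappear. No maximal inequality or lemma on recursive sequences takes their place.
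\item One proof treats both the sequential recursion analyzed in \cite{FI} and the parallel, stale clients of its Algorithm~1. Staleness adds a single term to the drift inequality.
\item The printed statement of \cite{FI} is false under some literal readings, as our examples show. In particular, \eqref{eq:target} cannot hold for all delays $\tau$ at a given learning rate. It holds when $L\tg\tau\le1/100$ (Theorem~\ref{thm:sharp}) and can fail when $L\tg\tau\ge4$.
\end{itemize}

Section~\ref{sec:prelim} gives the notation and assumptions, and Section~\ref{sec:problem} defines the iteration. Section~\ref{sec:conv} contains the proof. Section~\ref{sec:examples} gives the examples and Section~\ref{sec:conclusion} concludes. The Appendix proves Theorem~\ref{thm:sharp}, which is not needed for the main result.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
The clients have objectives $\cL_1,\dots,\cL_C$ on $\mathbb{R}^d$, and $\cL=\frac1C\sum_c\cL_c$. In each round, $J\le C$ clients take $I$ steps each with learning rate $\gamma>0$. Put
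\[
N=JI,\qquad \tg=\gamma N,\qquad \rho=\frac{C-J}{J(C-1)}\le\frac1J,
\]
with $\rho=0$ whenever $J=C$. The Euclidean norm is $\norm{\cdot}$.

A symbol without its round superscript stands for the whole sequence $X=(X^{(j)})_{0\le j<\cJ}$. We set $X^{(j)}=0$ for $j<0$ and define
\[
\rms{X}=\Bigl(\frac1\cJ\sum_{j=0}^{\cJ-1}\E\norm{X^{(j)}}^2\Bigr)^{1/2}.
\]
This is an $L^2$ norm, so the triangle and Cauchy--Schwarz inequalities apply. Delaying a sequence by a fixed number of rounds does not increase its norm.

\subsection{Review of sampling without replacement}
Let $u_1,\dots,u_C$ be a uniformly random ordering of $C$ fixed vectors with sum zero and mean square $V$. Then $\E u_c=0$ and $\E\norm{u_c}^2=V$. By symmetry, the identity $\langle u_c,\sum_{c'}u_{c'}\rangle=0$ gives $\E\langle u_c,u_{c'}\rangle=-V/(C-1)\le0$ for $c\ne c'$. Expanding the squares, we get for fixed weights $0\le w_c\le1/J$
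\begin{equation}\label{eq:sampling}
\E\Bigl\lVert\sum_{c=1}^Jw_cu_c\Bigr\rVert^2\le\frac VJ,
\qquad
\E\Bigl\lVert\frac1J\sum_{c=1}^Ju_c\Bigr\rVert^2=\rho V.
\end{equation}
This computation is classical; see, for example, \cite{MKR}.

\subsection{Main assumptions}

\begin{assumption}\label{as:smooth}
Each $\nabla\cL_c$ is $L$-Lipschitz, and $\cL\ge\cL^\ast$.
\end{assumption}

\begin{assumption}\label{as:noise}
The error of each stochastic gradient has mean zero and second moment at most $\sigma^2$, conditionally on the earlier rounds and steps, the current client order and the evaluation point.
\end{assumption}

\begin{assumption}\label{as:het}
For all $\theta$,
\[
\frac1C\sum_{c=1}^C\norm{\nabla\cL_c(\theta)-\nabla\cL(\theta)}^2\le\beta^2\norm{\nabla\cL(\theta)}^2+\nu^2.
\]
\end{assumption}

\begin{assumption}\label{as:delay}
Every delay is at most the integer $\tau\ge0$. Delays may be random and may depend on the past.
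\end{assumption}

Assumptions~\ref{as:smooth}--\ref{as:het} are those of \cite{LL23}, and they are the ones on which the proof in \cite{FI} operates. The list printed in \cite{FI} is looser. It displays smoothness as a quadratic upper bound, while both its descent and drift lemmas use Lipschitz gradients. It displays heterogeneity only at a minimizer, through a constant $\beta_\ast$ that does not occur in \eqref{eq:target}. Section~\ref{sec:ex-assumptions} shows that neither weaker condition suffices. As in the notation section and the proof of \cite{FI}, $\sigma^2$ bounds the sampling noise within a client.

\section{Problem Formulation}\label{sec:problem}
We seek an approximately stationary point of $\cL$. Fix $\theta^{(0)}$ and a server learning rate $0<\te\le\tg$. Round $j$ has three stages.

\begin{enumerate}
\item \emph{Selection.} Draw a uniform permutation $\psi^{(j)}$ of the clients, independently of the past. Its first $J$ entries participate. Number their steps $n=1,\dots,N$, client by client, and let $\cL^{(j)}_{[n]}$ be the objective of the client that takes step $n$.

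\item \emph{Local training.} Step $n$ computes a stochastic gradient $q_n^{(j)}$ of $\cL^{(j)}_{[n]}$ at the point
\begin{equation}\label{eq:local}
x_n^{(j)}=\theta^{(j-\tau_n^{(j)})}-\gamma\sum_{k\in S_n}q_k^{(j)}.
\end{equation}
Here $0\le\tau_n^{(j)}\le\min\{j,\tau\}$ is the delay. The fixed set $S_n\subseteq\{1,\dots,n-1\}$ lists the steps visible to step $n$.

\item \emph{Aggregation.} The server sets
\begin{equation}\label{eq:server}
\theta^{(j+1)}=\theta^{(j)}-\frac{\te}{N}\sum_{n=1}^Nq_n^{(j)}.
\end{equation}
\end{enumerate}

This description includes both iterations that occur in \cite{FI}.

\paragraph{Sequential clients} Take $S_n=\{1,\dots,n-1\}$, $\tau=0$ and $\te=\tg$. This is the recursion used in the proof of \cite[Lemma~2]{FI}. The symbol $\te$ is not defined in \cite{FI}, and it equals $\tg$ in the proof given there.

\paragraph{Parallel clients} Let $S_n$ consist of the earlier steps of the same client, and let $\tau_n^{(j)}$ be that client's staleness. Each participant $c$ then runs SGD from a stale model $\theta_{c,0}^{(j)}$ to a final model $\theta_{c,I}^{(j)}$. This is \cite[Algorithm~1]{FI}, which leaves the aggregation function open. Our choice \eqref{eq:server} aggregates increments:
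\[
\theta^{(j+1)}=\theta^{(j)}+\frac{\te}{\tg}\sum_{c=1}^J\bigl(\theta_{c,I}^{(j)}-\theta_{c,0}^{(j)}\bigr).
\]
They are summed if $\te=\tg$ and averaged if $\te=\gamma I$. With $\tau=0$, the latter is ordinary model averaging.

The gradients grow at most linearly and the noise has bounded variance. By induction over the steps, all iterates and gradients therefore have finite second moments.

\section{Convergence Analysis}\label{sec:conv}
Assumptions~\ref{as:smooth}--\ref{as:delay} hold throughout this section. Let $\varepsilon_n=q_n-\nabla\cL_{[n]}(x_n)$ be the noise of step $n$. We write $q_n=p_n+e_n$, where
\begin{align*}
p_n&=\nabla\cL_{[n]}(\theta)+\varepsilon_n,\\
e_n&=\nabla\cL_{[n]}(x_n)-\nabla\cL_{[n]}(\theta).
\end{align*}
Thus $p_n$ is the noisy gradient frozen at the current global model, and $e_n$ is the error caused by drift and staleness. For a set $S$ of steps put $p_S=\frac1N\sum_{n\in S}p_n$, and write $\bar p$ when $S$ contains all $N$ steps. We use the same notation for $q$, $e$ and $\varepsilon$.

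With $g=\nabla\cL(\theta)$, the two unknowns of the proof are
\[
G=\rms{g},\qquad R=\max_{n}\rms{e_n}.
\]
The triangle inequality gives $\rms{e_S}\le R$ for every $S$. We abbreviate
\begin{align*}
a&=L\tg, & D&=\frac{\cL(\theta^{(0)})-\cL^\ast}{\te\cJ},\\
A&=\frac{\sigma^2}{JI}+\rho\nu^2, & B&=\frac{\sigma^2}{JI}+\frac{\nu^2}{J}.
\end{align*}
For $J=C$, the target \eqref{eq:target} is exactly $6D+12aA+\frac{45}{4}a^2B$.

\begin{lemma}[Frozen Gradients]\label{lem:frozen}
Given the earlier rounds, $\bar p^{(j)}$ has mean $g^{(j)}$. For every fixed set $S$,
\begin{align*}
\rms{\bar p}&\le P\coloneqq\sqrt{(1+\beta^2/J)G^2+A},\\
\rms{p_S}&\le Q\coloneqq\sqrt{(1+\beta^2/J)G^2+B}.
\end{align*}
\end{lemma}

\begin{proof}
Fix a round, condition on the earlier ones, and put $u_c=\nabla\cL_{\psi_c}(\theta)-g$. Then
\[
p_S=\frac{|S|}{N}\,g+\sum_{c=1}^Jw_cu_c+\varepsilon_S,
\]
where $Nw_c\le I$ counts the steps in $S$ of the $c$-th participant. The $u_c$ have mean zero. Given the permutation, the $\varepsilon_n$ are martingale differences. Hence the last two terms have mean zero, and the three terms are orthogonal in $L^2$. Their second moments are at most $\norm{g}^2$, $V/J$ and $\sigma^2/N$, where $V\le\beta^2\norm{g}^2+\nu^2$, by \eqref{eq:sampling} and Assumptions~\ref{as:noise} and~\ref{as:het}. For $\bar p$ the middle one equals $\rho V$. Now take expectations and average over the rounds.
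\end{proof}

\begin{lemma}[Descent]\label{lem:descent}
$G^2\le D+GR+\frac a2(P+R)^2$.
\end{lemma}

\begin{proof}
By smoothness, \eqref{eq:server} and $L\te\le a$,
\[
\langle g^{(j)},\bar q^{(j)}\rangle\le\frac{\cL(\theta^{(j)})-\cL(\theta^{(j+1)})}{\te}+\frac a2\norm{\bar q^{(j)}}^2.
\]
Take expectations, average over $j$, and use $\bar q=\bar p+\bar e$. By Lemma~\ref{lem:frozen} and Cauchy--Schwarz, the left side is at least $G^2-GR$. On the right, the first term telescopes to at most $D$, and $\rms{\bar q}\le P+R$.
\end{proof}

\begin{lemma}[Drift]\label{lem:drift}
$R\le a(Q+R)+a\tau(P+R)$.
\end{lemma}

\begin{proof}
By \eqref{eq:local} and \eqref{eq:server},
\begin{equation}\label{eq:displacement}
x_n^{(j)}-\theta^{(j)}=-\tg\,q_{S_n}^{(j)}+\te\sum_{r=1}^{\tau_n^{(j)}}\bar q^{(j-r)}.
\end{equation}
Assumption~\ref{as:smooth} then gives
\[
\norm{e_n^{(j)}}\le a\norm{q_{S_n}^{(j)}}+a\sum_{r=1}^{\tau}\norm{\bar q^{(j-r)}}.
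\]
Hence $\rms{e_n}\le a\rms{q_{S_n}}+a\tau\rms{\bar q}$ for every $n$. By Lemma~\ref{lem:frozen}, the last two norms are at most $Q+R$ and $P+R$.
\end{proof}

\subsection{Choosing the learning rate}
It remains to eliminate $R$ between the last two lemmas.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:smooth}--\ref{as:delay} hold, let $0<\te\le\tg$, and suppose that
\begin{equation}\label{eq:step}
\tg\le\frac{1}{6L(1+\beta^2/J)},\qquad L\tg\tau^2\le\frac1{30}.
\end{equation}
Then for every $\cJ\ge1$ the iteration \eqref{eq:local}--\eqref{eq:server} satisfies
\begin{multline}\label{eq:main}
\frac1\cJ\sum_{j=0}^{\cJ-1}\E\norm{\nabla\cL(\theta^{(j)})}^2
\le\frac{4(\cL(\theta^{(0)})-\cL^\ast)}{\te\cJ}\\
+5L\tg\Bigl(\frac{\sigma^2}{JI}+\rho\nu^2\Bigr)
+8L^2\tg^2\Bigl(\frac{\sigma^2}{JI}+\frac{\nu^2}{J}\Bigr).
\end{multline}
In particular, for $J=C$ the left side is at most \eqref{eq:target}.
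\end{theorem}

\begin{proof}
The first condition in \eqref{eq:step} gives
\begin{equation}\label{eq:PQ}
a\le\tfrac16,\quad aP^2\le\tfrac16G^2+aA,\quad a^2Q^2\le\tfrac1{36}G^2+a^2B.
\end{equation}
In Lemma~\ref{lem:descent}, use $GR\le\frac12(G^2+R^2)$ and $\frac a2(P+R)^2\le aP^2+\frac16R^2$. This yields
\begin{equation}\label{eq:G}
G^2\le3D+3aA+2R^2.
\end{equation}
Since $a+a\tau\le\frac16+\frac1{30}=\frac15$, Lemma~\ref{lem:drift} gives $R\le\frac54(aQ+a\tau P)$. Therefore
\[
2R^2\le\tfrac{25}{4}\bigl(a^2Q^2+\tfrac1{30}aP^2\bigr)\le\tfrac5{24}(G^2+aA)+\tfrac{25}4a^2B.
\]
Inserting this in \eqref{eq:G} gives $19G^2\le72D+77aA+150a^2B$, which implies \eqref{eq:main}.
\end{proof}

For $\tau=0$ the second condition in \eqref{eq:step} is empty, so every learning rate allowed in \cite{FI} is covered. For any $\tau$, \eqref{eq:step} gives an explicit interval of constant rates that work for all horizons. For $J<C$, \eqref{eq:main} also implies the partial-participation bound displayed in the proof of \cite[Theorem~1]{FI}.

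The bound passes to $\min_j\E\norm{\nabla\cL(\theta^{(j)})}^2$. To average over $0\le j\le\cJ$, as \cite{FI} does, apply it with $\cJ+1$ rounds. Finally, $\te=\tg=1/(L\sqrt{\cJ})$ satisfies \eqref{eq:step} for large $\cJ$ and gives the rate
\[
G^2\le\frac{4L(\cL(\theta^{(0)})-\cL^\ast)+5A}{\sqrt{\cJ}}+\frac{8B}{\cJ}.
\]

For long delays, the dependence on $\tau$ can be improved to the best possible order. The proof is in the Appendix.

\begin{theorem}\label{thm:sharp}
Theorem~\ref{thm:main} remains true if the second condition in \eqref{eq:step} is replaced by $L\tg\tau\le1/100$ and the constants $4,5,8$ by $5,7,10$. For $J=C$ this still gives \eqref{eq:target}.
\end{theorem}

\section{Examples}\label{sec:examples}
Four one-dimensional examples with exact gradients ($\sigma=0$) show why the theorem has to be read as above.

\subsection{Smoothness and heterogeneity}\label{sec:ex-assumptions}
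Take parallel clients with $C=J=I=2$, $\tau=0$ and $\theta^{(0)}=0$.

\paragraph{A quadratic upper bound is not enough}
Let $\gamma=1/100$ and $h(\theta)=\frac12\max\{|\theta|-1,0\}^2$. Let $\phi$ be concave and continuously differentiable, with slope $-1$ on $(-\infty,0]$ and slope $-3$ on $[\gamma,\infty)$. The functions $\cL_1=h+2\theta$ and $\cL_2=h+\phi$ satisfy the quadratic upper bound with $L=1$. Their mean is bounded below, and Assumption~\ref{as:het} holds with $\beta=0$ and $\nu=5/2$.

The clients return $-4\gamma$ and $4\gamma$, so the global model stays at $0$, where $\cL'(0)^2=1/4$. As $\cJ\to\infty$, however, \eqref{eq:target} tends to a number below $0.06$.

\paragraph{Heterogeneity at a minimizer is not enough}
Let $0\le\chi\le1$ be smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Let $F$ be smooth and supported in $[3,5]$, with minimum $-1$. Put
\[
\cL_1=F+(1-\tfrac\gamma2)\theta\chi,\qquad \cL_2=F+(\tfrac12\theta^2-\theta)\chi.
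\]
One Lipschitz constant $L$ serves for all $\gamma\in(0,1)$, so every sufficiently small $\gamma$ is admissible. The global minimizers lie in $[3,5]$ and both client gradients vanish at them. Thus $\beta_\ast=0$.

The clients return $\mp(2\gamma-\gamma^2)$, so the global model stays at $0$, where $\cL'(0)=-\gamma/4\neq0$. With $\nu$ replaced by $\beta_\ast$, \eqref{eq:target} would tend to $0$.

\subsection{Staleness and aggregation}
Take $C=I=1$, $\cL(\theta)=\theta^2/2$, $\theta^{(0)}=1$ and $\te=\tg=\gamma\le1/6$, with delay $\min\{j,\tau\}$ in round $j$. Then $L=1$, $\beta=\nu=0$, and \eqref{eq:target} equals $3/(\gamma\cJ)$. To make the objective non-convex, one can add $1-\cos y$ in a second coordinate started at $y=0$; nothing else changes.

\paragraph{The learning rate must depend on the delay}
With the rule \eqref{eq:server} and $\cJ=\tau+1$, we have $\theta^{(j)}=1-j\gamma$. The mean square of these numbers over $0\le j\le\tau$ is at least their variance, $\gamma^2\tau(\tau+2)/12$. If $\gamma\tau\ge4$, this exceeds $4/3$, while \eqref{eq:target} is below $3/4$. The delay condition in Theorem~\ref{thm:sharp} is therefore sharp up to a constant factor.

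\paragraph{Stale models cannot simply be averaged}
Suppose that the server adopts the average of the returned models in place of \eqref{eq:server}. Then $\theta^{(j)}=(1-\gamma)^{\lceil j/(\tau+1)\rceil}$. Let $k=\lfloor1/(6\gamma)\rfloor\ge1/(12\gamma)$ and $\cJ=k(\tau+1)$. Every iterate up to round $\cJ$ has squared gradient at least $(1-k\gamma)^2\ge25/36$, while \eqref{eq:target} is at most $36/(\tau+1)$. For $\tau\ge53$, each admissible learning rate thus violates the bound at some horizon. A rate chosen after the horizon avoids this trivially, since \eqref{eq:target} tends to infinity as $\gamma\to0$.

\section{Conclusion}\label{sec:conclusion}
The non-convex bound of \cite{FI} follows from one second-moment computation, the descent inequality and the triangle inequality, once all are expressed in the same averaged norm. The argument never uses which earlier steps a client sees, so sequential and parallel training need no separate treatment. The bound survives staleness when increments are aggregated, for delays up to order $1/(L\tg)$ and in general no further. Like the theorem of \cite{FI}, our results concern constant learning rates. Delay-adaptive schedules are not treated here.

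\section{Appendix}
We prove Theorem~\ref{thm:sharp} by using cancellation in the last sum of \eqref{eq:displacement}. Doob's inequality states that $\E\max_{r\le t}W_r^2\le4\E W_t^2$ for a nonnegative submartingale $(W_r)$ \cite[Section~4.4]{durrett}. It applies in particular to the norm of a vector martingale.

By Lemma~\ref{lem:frozen}, $m=\bar p-g$ is a martingale difference sequence over the rounds, and $\rms{m}\le\rms{\bar p}\le P$. For fixed $j$ and $0\le r\le\tau$, let $M_r=\sum_{k=j-\tau}^{j-\tau+r-1}m^{(k)}$. For every $t\le\tau$,
\begin{align*}
\Bigl\lVert\sum_{r=1}^tm^{(j-r)}\Bigr\rVert&=\norm{M_\tau-M_{\tau-t}}\\
&\le Z^{(j)}\coloneqq\norm{M_\tau}+\max_{r\le\tau}\norm{M_r}.
\end{align*}
Doob's inequality and orthogonality give
\[
\E(Z^{(j)})^2\le9\E\norm{M_\tau}^2=9\sum_{r=1}^\tau\E\norm{m^{(j-r)}}^2,
\]
so $\rms{Z}\le3\sqrt\tau P$. Substituting $\bar q=g+\bar e+m$ in \eqref{eq:displacement} and arguing as in Lemma~\ref{lem:drift}, we obtain
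\[
R\le a(Q+R)+a\tau(G+R)+3a\sqrt\tau P.
\]
Since $a+a\tau\le1/5$, it follows that $R\le\frac54(aQ+Y)$, where $Y=a\tau G+3a\sqrt\tau P$. By $a\tau\le1/100$ and \eqref{eq:PQ},
\[
Y^2\le0.0002\,G^2+0.18\,aP^2\le0.0302\,G^2+0.18\,aA.
\]
Hence
\[
2R^2\le\tfrac{25}4(a^2Q^2+Y^2)\le\tfrac38G^2+\tfrac98aA+\tfrac{25}4a^2B.
\]
Inequality \eqref{eq:G} did not use the delay condition. It now gives $5G^2\le24D+33aA+50a^2B$, which proves the theorem. \hfill$\square$

\end{document}
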